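\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Who Shares First? A Sharp Threshold for Seeds and Payments\\ in P2P File-Sharing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how seeds can substitute for payments in the demand model of Peer-to-Peer (P2P) file sharing due to Salek, Shayandeh and Kempe. Each peer is offered a fraction $\gamma\le 1$ of its cost for serving the demand of the entire network, and values money at an independent, uniformly random rate. The administrator picks $k$ peers who always share, without seeing these rates. For $\gamma=1$, Salek et al.\ approximate the largest expected number of sharing peers within $1-1/e-\epsilon$.

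We determine how far this guarantee and this payment level can be improved. For $\gamma=1$, a single efficiently computable seed leaves at most $5.5$ free riders in expectation, on every network, and no constant below $1$ is possible. More generally, $k$ seeds can keep the expected number of free riders bounded over all networks if and only if $\gamma>1/(k+1)$. For fixed $k$, the worst-case number is of the order of the inverse distance to this threshold. At a fixed factor above the threshold, it lies between $\Omega(k)$ and $O(k\log^2 k)$; here, we prove only that good seeds exist. At any fixed factor below the threshold, with $k$ part of the input, the best seed set for $n$ peers is NP-hard to approximate within $n^{1-\epsilon}$.
\end{abstract}

\section{Introduction}

A Peer-to-Peer (P2P) system works only if enough of its members make files available. Sharing costs upload bandwidth, and the cost is highest for those who share first, because nobody else absorbs any of the requests. An administrator can respond in two ways. It can pay peers for sharing, and it can arrange for a few \emph{seeds} to share unconditionally.

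Salek, Shayandeh and Kempe~\cite{SSK} capture both options in their \emph{demand model}. Every peer splits its demand among the sharing peers, in proportion to the quality of its connections to them. A peer starts to share once its payment, discounted by a private factor drawn uniformly from $[0,1]$, exceeds its cost. In their Seed Set Model, peer $u$ is offered $C_u$, its cost for serving the demand of the whole network. They show that the resulting cascade is a coverage process, and deduce that the best set of $k$ seeds can be approximated within $1-1/e-\epsilon$.

Two questions remain. Is $1-1/e$ the right guarantee, as it is for coverage processes in general? And once there are seeds, how far below $C_u$ can the payments go? The coverage argument does not address the second question. With lower payments, one seed may activate nobody while two activate almost everybody, so submodularity is lost.

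We answer both questions using a conservation property of the demand model: the loads of the sharing peers add up to at most the total demand. Suppose that each peer $u$ is offered $\gamma C_u$, where $0<\gamma\le1$. Let $F(k,\gamma)$ be the expected number of peers who never share under the best $k$ seeds, in the worst case over all networks of all sizes. Our main result (in Section~\ref{sec:analysis}) is that
\[
F(k,\gamma)<\infty \quad\Longleftrightarrow\quad \gamma>\frac1{k+1}.
\]
The obstruction is the network in which all connections are equally good. Thus, no pattern of connections or demands requires a higher payment level than this one.

The bounds are quantitative. Write $\eta=1-\frac{1}{(k+1)\gamma}$ for the relative distance to the threshold. For fixed $k$, we show that $F=\Theta(1/\eta)$. For fixed $\eta$, we show that $F$ lies between $\Omega(k)$ and $O(k\log^2k)$. For one seed, we give a separate argument with a small constant and a simple algorithm. In the Seed Set Model with $n$ peers, it raises the approximation guarantee from $1-1/e-\epsilon$ to $1-5.5/n$.

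The main difficulty is that the seeds are chosen before the private factors are known. It is easy to find $k$ peers, and an order of the others, such that each of the others would face at most a $1/(k+1)$ fraction of the demand when its turn comes. Close to the threshold, however, a peer accepts such a load only with the small probability $\eta$. One fixed seed set must therefore open many alternative routes for the cascade. Moreover, a constant bound requires that the cascade stall early only with probability $O(1/n)$.

In the appendix, we complement these results with two computational lower bounds. If $\gamma=c/(k+1)$ for a fixed $c<1$, and $k$ is part of the input, then seed selection is NP-hard to approximate within $n^{1-\epsilon}$. If each peer is instead offered only its cost for the demand that can reach it, then no guarantee above $1-1/e$ is possible unless P${}={}$NP. Hence, our positive results do depend on measuring payments against the total demand, as~\cite{SSK} does.

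\subsection{Related Work}

Seed selection in threshold models was formulated by Kempe, Kleinberg and Tardos~\cite{KKT}. Their guarantee of $1-1/e-\epsilon$ extends to all submodular threshold models~\cite{MR}, and is optimal in general by Feige's theorem~\cite{Feige}. The characterization of coverage processes in~\cite{SSK} has been followed by work on higher-order submodularity~\cite{CLSSZ,Chen}. We are not aware of any later improvement to the seeding guarantee for the demand model. Hardness within $n^{1-\epsilon}$ is stated in~\cite{SSK} for known private factors and individually chosen payments; our reduction has random factors and equal payments.

The closest bounds that do not depend on $n$ come from voting theory. The load of a peer is at most the probability that a suitable random voter prefers it to all sharing peers. A committee is \emph{$\alpha$-undominated} if this probability is below $\alpha$ for every outsider~\cite{ELS}. Such committees of size $k$ exist for $\alpha=O(1/k)$~\cite{JMW,CLRVW,SNL}; the best known general bound is about $4.91/k$ (see~\cite{CN}). When $\gamma$ is a constant factor larger than this bound, seeding such a committee leaves $O(k)$ free riders, by Lemma~\ref{lem:sampling} below. However, these committees need not exist for $\alpha<2/(k+1)$~\cite{CLRVW}. This route thus stops at least a factor $2$ short of the threshold, and gives nothing for one seed.

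In economic terms, the loads are cross-monotonic cost shares~\cite{MS}. Recruiting agents in a sequence, each one lowering the price of the next, is the ``divide and conquer'' principle of contract theory~\cite{Segal}.

Our proofs borrow several tools. The choice of a single seed refines Landau's argument that a vertex of maximum out-degree in a tournament reaches all others in two steps~\cite{Landau}; see~\cite{HC} for a related count of two-step paths. Lemma~\ref{lem:sampling} is a form of the sampling lemma of Clarkson~\cite{Clarkson} and G\"artner and Welzl~\cite{GW}. Fixing a few members of a random sample by averaging is familiar from sample compression~\cite{FW}. Making a set family spread by conditioning on a maximal core is a device from work on sunflowers~\cite{ALWZ,KZ}. Finally, we use the theorem of Frankston, Kahn, Narayanan and Park~\cite{FKNP} on spread distributions.

\section{Models and Preliminaries}

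All logarithms are to base $2$. An \emph{$x$-random subset} of a set contains each element independently with probability $x$.

\subsection{The Demand Model}

An instance consists of a set $V$ of $n$ peers, demands $d_v\ge0$ with total $D>0$, unit costs $c_u>0$, and connection qualities $p_{v,u}\ge0$. The \emph{load} of $u$ with respect to $S\subseteq V$ is the fraction of the total demand that $u$ serves when the peers in $S\cup\{u\}$ share:
\[
\ell_u(S)=\frac1D\sum_v\frac{d_v\,p_{v,u}}{\sum_{w\in S\cup\{u\}}p_{v,w}},
\]
where $0/0=0$. Notice that $\ell_u(S)=\ell_u(S\cup\{u\})$. The cost to $u$ is $C_u\,\ell_u(S)$, where $C_u=c_uD$. Our upper bounds use only the following two properties of these non-negative loads:
\begin{align}
\ell_u(S')&\le\ell_u(S) &&\text{whenever } S\subseteq S', \label{eq:mono}\\
\textstyle\sum_{u\in S}\ell_u(S)&\le1 &&\text{for all } S. \label{eq:cons}
\end{align}

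\subsection{Payments, Seeds, and the Administrator's Objective}

Each peer $u$ is offered the payment $\pi_u=\gamma C_u$, where $0<\gamma\le 1$. The administrator chooses a set of at most $k$ seeds, which share from the start. Afterwards, each peer draws a tradeoff factor $\lambda_u$ independently and uniformly from $[0,1]$. The process runs in rounds. If $S$ is the set of currently sharing peers, then $u$ joins when $\lambda_u\pi_u$ exceeds its cost, that is, when
\[
\gamma\lambda_u>\ell_u(S).
\]
Peers who never join are \emph{free riders}. The Seed Set Model of~\cite{SSK} is the case $\gamma=1$.

By~\eqref{eq:mono}, if all peers of a set $S$ end up sharing and $\gamma\lambda_u>\ell_u(S)$, then $u$ ends up sharing as well. Adding seeds or raising payments can only enlarge the final set. In particular, our upper bounds hold whenever $\pi_u\ge\gamma C_u$ for all $u$.

\begin{definition}
$F(k,\gamma)$ is the supremum, over all instances of all sizes, of the smallest expected number of free riders achievable with at most $k$ seeds.
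\end{definition}

\section{Theoretical Analysis of the Model}\label{sec:analysis}

Our main theorem locates the payment threshold for every number of seeds.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all integers $k\ge1$ and all $0<\gamma\le1$.
\begin{enumerate}
\item[(a)] If $\gamma\le\frac1{k+1}$, then for every $n>k$, there is an instance with $n$ peers in which no set of at most $k$ seeds causes any other peer to share. Thus, $F(k,\gamma)=\infty$.
\item[(b)] If $\gamma>\frac1{k+1}$, let $\eta=1-\frac1{(k+1)\gamma}$ and $m=\min\{k,1/\eta\}$. Then,
\[
\max\Big\{\frac1\gamma,\ \frac1{8\eta}\Big\}\;\le\;F(k,\gamma)\;\le\;(2m)^{Cm}\cdot\frac{\log^2(2/\gamma)}{\eta\,\gamma}.
\]
\end{enumerate}
\end{theorem}

Since $1/\gamma=(1-\eta)(k+1)$, the bounds in (b) differ by a constant factor for fixed $k$, and by a factor $O(\log^2 2k)$ for fixed $\eta$. For one seed, we can be more explicit.

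\begin{theorem}\label{thm:one}
Let $\frac12<\gamma\le1$ and $\eta=1-\frac1{2\gamma}$. With $O(n^3)$ arithmetic operations, one can find a single seed such that the expected number of peers not sharing after three rounds is at most $\frac{6-\eta}{2\gamma-1}$.
\end{theorem}

At $\gamma=1$, this bound equals $5.5$, while Theorem~\ref{thm:main} gives $F(k,1)\ge1$ for every $k$. We obtain the following.

\begin{corollary}
In the Seed Set Model, for every $k\ge1$, a deterministic polynomial-time algorithm finds a seed set with at least $n-5.5$ sharing peers in expectation. It is therefore a $(1-5.5/n)$-approximation. In the bound $n-5.5$, the constant cannot be replaced by one below $1$.
\end{corollary}

We first derive two consequences of the conservation property~\eqref{eq:cons} in Section~\ref{sec:heavy}. Section~\ref{sec:one} treats one seed, and Section~\ref{sec:many} several seeds. Section~\ref{sec:lower} gives the lower bounds and completes the proof of Theorem~\ref{thm:main}.

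\subsection{Open Peers and Heavy Peers}\label{sec:heavy}

Fix an integer $h\ge1$ such that $\alpha:=\frac1{h+1}<\gamma$, and let $\theta=1-\alpha/\gamma$.

\begin{definition}
A peer $u$ is \emph{open} if $\gamma\lambda_u>\alpha$, and \emph{closed} otherwise. It is \emph{heavy for $S$} if $u\notin S$ and $\ell_u(S)>\alpha$.
\end{definition}

The set $O$ of open peers is a $\theta$-random subset of $V$. Given $O$, the values $\gamma\lambda_u$ of the closed peers are uniform on $[0,\alpha]$. Hence, for any fixed set $R$ and any closed peer $u$,
\begin{equation}\label{eq:closed}
\Pr[\gamma\lambda_u\le\ell_u(R)\mid O]\;\le\;\ell_u(R)/\alpha .
\end{equation}
By~\eqref{eq:cons}, every set $S$ has at most $h$ members $u$ with $\ell_u(S)>\alpha$.

\begin{lemma}\label{lem:sampling}
Let $R$ be an $x$-random subset of $X\subseteq V$, where $0<x\le1$. Then,
(a) $\E\sum_{u\in X\setminus R}\ell_u(R)\le\frac{1-x}{x}$, and
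(b) the expected number of peers of $X$ that are heavy for $R$ is at most $h/x$.
\end{lemma}

\begin{proof}
The load $\ell_u(R)$ is independent of the event $u\in R$. Therefore, for every function $g$,
\[
\E\sum_{u\in X\setminus R}g(\ell_u(R))=\frac{1-x}{x}\cdot\E\sum_{u\in R}g(\ell_u(R)).
\]
The last sum is at most $1$ when $g$ is the identity, and at most $h$ when $g$ is the indicator of $(\alpha,1]$.
\end{proof}

The next lemma would settle the problem if the seeds could be chosen after seeing $O$.

\begin{lemma}\label{lem:delete}
Let $A,K,T\subseteq V$ satisfy $\ell_z(A\cup K\cup T)>\alpha$ for all $z\in K$. Then, there is a set $Y\subseteq T\setminus(A\cup K)$ with the following properties.
\begin{enumerate}
\item[(a)] $\ell_z(A\cup K\cup Y)>\alpha$ for all $z\in K\cup Y$. In particular, $|K\cup Y|\le h$.
\item[(b)] If all of $A\cup K\cup Y$ ends up sharing, and each peer of $T\setminus Y$ is open or a seed, then all of $T$ ends up sharing.
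\end{enumerate}
\end{lemma}

\begin{proof}
Start with $S=A\cup K\cup T$. As long as some $u\in S\setminus(A\cup K)$ has $\ell_u(S)\le\alpha$, delete one such peer from $S$. Let $Y$ be the final value of $S\setminus(A\cup K)$. Part (a) holds for $Y$ because the deletions have stopped, and for $K$ by~\eqref{eq:mono}. For (b), go through the deleted peers in reverse order. Each has load at most $\alpha$ with respect to peers already known to share, so it shares as well.
\end{proof}

\subsection{One Seed}\label{sec:one}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Take $h=1$, so that $\alpha=\frac12$ and $\theta=\eta$. By~\eqref{eq:cons}, any two peers satisfy $\ell_u(\{w\})+\ell_w(\{u\})\le1$. We can thus build a tournament on $V$ in which $w\to u$ implies $\ell_u(\{w\})\le\frac12$. This takes $O(n^3)$ operations. The seed is a vertex $z$ of maximum out-degree.

Let $P$ and $Q$ be the sets of out-neighbors and in-neighbors of $z$, respectively. For $u\in Q$, let $a(u)$ be the number of $w\in P$ with $w\to u$, and let $b(u)$ be the out-degree of $u$ within $Q$. The total out-degree of $u$ is $1+|P|-a(u)+b(u)\le|P|$, so $a(u)\ge b(u)+1$. List $Q$ as $u_1,u_2,\ldots$ by non-decreasing $a$. One of the first $i$ peers has out-degree at least $(i-1)/2$ among them. It follows that $a(u_i)\ge\lceil(i+1)/2\rceil$.

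Let $Q'$ be the set of peers in $Q$ with an in-neighbor in $O\cap P$. Then,
\[
\E|Q\setminus Q'|\;\le\;\sum_{i\ge1}(1-\eta)^{\lceil(i+1)/2\rceil}\;=\;(1-\eta)+\frac{2(1-\eta)^2}{\eta}.
\]
All of $O\cap P$ shares after one round, and all of $O\cap Q'$ after two. By~\eqref{eq:closed} and Lemma~\ref{lem:sampling}(a), the expected number of closed peers in $P$ that do not share after two rounds is at most $2(1-\eta)/\eta$. The set $Q'$ is determined by $O\cap P$, and given this set, $O\cap Q'$ is an $\eta$-random subset of $Q'$. So the same bound holds for the closed peers in $Q'$ after three rounds. The three bounds add up to $(6-\eta)(1-\eta)/\eta$, and $(1-\eta)/\eta=1/(2\gamma-1)$.
\end{proof}

\subsection{Several Seeds}\label{sec:many}

We split the budget into $h$ seeds supplied by Lemma~\ref{lem:delete} and $s$ spare seeds. The spare seeds serve only to improve the dependence on $h$; the case $s=0$ already gives the threshold.

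\begin{proposition}\label{prop:many}
Let $h\ge1$ and $0\le s\le h$ be integers with $\theta=1-\frac1{(h+1)\gamma}>0$. Let $\mu\ge1$ satisfy $\mu\ge h/(s+1)$ and, if $s\ge1$, also $\mu\ge1/\theta$. Then, every instance has a set of at most $h+s$ seeds for which the expected number of free riders is at most $(2\mu)^{O(\mu)}\cdot h\log^2(2h)/\theta$.
\end{proposition}

The proof has three steps. First, we draw small random sets $T_B,\ldots,T_1$ that successively reduce the number of heavy peers. Second, we fix the seeds, working backwards from $T_1$ to $T_B$, so that many choices of each $T_b$ could be activated. Third, we show that one of these choices is very likely to consist of open peers and seeds. The earlier a step occurs in the cascade, the more its failure would cost, but the more choices it has.

The right meaning of ``many choices'' is the following. A random set $T\subseteq V$ is \emph{$\kappa$-spread} if $\Pr[X\subseteq T]\le\kappa^{-|X|}$ for all $X\subseteq V$. We use the standard spread form of Theorem~1.1 of~\cite{FKNP}.

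\begin{theorem}[Frankston, Kahn, Narayanan and Park]\label{thm:spread}
There is an absolute constant $C_0\ge1$ with the following property. Let $T$ be a $\kappa$-spread random subset of $V$ whose size is always at most $L$, where $L\ge2$. If $C_0(\log L)/\kappa\le x\le1$, then with probability at least $\frac12$, an $x$-random subset of $V$ contains a set from the support of $T$.
\end{theorem}

We now fix the parameters. Let $j_0\ge2$ be the least integer such that
\begin{equation}\label{eq:j0}
4800\,C_0^2\,(4j)^7\le2^{j/2}\quad\text{and}\quad1128\,\mu\log j<j\qquad\text{for all }j\ge j_0.
\end{equation}
Then $j_0=O(\mu\log2\mu)$ and $2^{j_0/2}\ge j_0\ge\mu$. Define
\[
U=\frac{4h\log^2(2h)}{\theta},\qquad j_b=4^bj_0,\qquad t_b=12hj_b^2,\qquad L_b=2^{b+2}t_b,\qquad\kappa_b=\frac{40\,C_0\,j_b^3\log(2h)}{\theta}.
\]
We will bound the expected number of free riders by $2^{j_0+2}U$. Let $B\ge0$ be the least integer with $2^{j_B}U\ge n$. If $B=0$, there is nothing to prove, so assume that $B\ge1$.

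\begin{lemma}\label{lem:blocks}
There are independent random sets $T_1,\ldots,T_B$, where $T_b$ contains each peer $u$ independently with some probability $q_b(u)$, such that the following hold.
\begin{enumerate}
\item[(a)] $\sum_uq_b(u)\le t_b$ and $\kappa_bq_b(u)\le2^{-j_{b-1}/2}$. If $s\ge1$, then also $\kappa_b^2q_b(u)\le1$.
\item[(b)] With probability at least $\frac14$, the tuple $(T_B,\ldots,T_1)$ is \emph{good}: $|T_b|\le L_b$ for all $b\ge1$, and for each $0\le b\le B$, at most $2^{j_b+1}U$ peers are heavy for $\bigcup_{c>b}T_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define deterministic sets $V=W_{j_B}\supseteq W_{j_B-1}\supseteq\cdots\supseteq W_{j_0}$ with $|W_j|\le2^jU$. Given $W_j$, a \emph{$j$-batch} is an $x_j$-random subset of $W_j$, where $x_j=4h/(2^jU)\le1$. Its expected size is at most $4h$. Let $W_{j-1}$ consist of the peers of $W_j$ that are heavy for a $j$-batch with probability greater than $\frac12$. By Lemma~\ref{lem:sampling}(b), $|W_{j-1}|\le2h/x_j=2^{j-1}U$.

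For each $j$, draw $3j$ independent $j$-batches. Let $T_b$ be the union of all batches with $j_{b-1}<j\le j_b$. Then $\sum_uq_b(u)\le\sum_{j\le j_b}12hj\le t_b$. Since $\sum_{j>i}j2^{-j}=(i+2)2^{-i}$, we also have
\[
q_b(u)\;\le\;\sum_{j>j_{b-1}}3jx_j\;\le\;\frac{3\theta\,j_b\,2^{-j_{b-1}}}{\log^2(2h)}.
\]
By~\eqref{eq:j0} with $j=j_{b-1}$, this gives
\[
\kappa_bq_b(u)\le120\,C_0\,j_b^4\,2^{-j_{b-1}}\le2^{-j_{b-1}/2},
\qquad
\kappa_b^2q_b(u)\le\frac{4800\,C_0^2\,j_b^7\,2^{-j_{b-1}}}{\theta}\le\frac{2^{-j_0/2}}{\theta}\le\frac1{\mu\theta}.
\]
This proves (a).

Call $u\in W_j\setminus W_{j-1}$ a \emph{straggler} if it is heavy for each of the $3j$ batches drawn for $j$. The expected number of stragglers is at most $\sum_{j\ge1}2^jU\,2^{-3j}=U/3$. By Markov's Inequality, with probability at least $1-\frac13-\sum_{b\ge1}2^{-b-2}\ge\frac14$, there are at most $U$ stragglers and $|T_b|\le L_b$ for all $b$. By~\eqref{eq:mono}, a peer that is heavy for $\bigcup_{c>b}T_c$ either lies in $W_{j_b}$ or is a straggler. There are then at most $2^{j_b}U+U$ such peers, which proves (b).
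\end{proof}

A \emph{$b$-prefix} is a tuple $a=(T_B,\ldots,T_{b+1})$ that extends to a good tuple of positive probability. We write $A(a)$ for the union of its sets. The only $B$-prefix is the empty tuple. The next lemma is the main step.

\begin{lemma}\label{lem:seeds}
There are a set $S$ of at most $h+s$ peers and non-empty sets $\cE_b$ of $b$-prefixes, $0\le b\le B$, such that for each $b\ge1$ and $a\in\cE_b$, there is a random set $T$ with the following properties.
\begin{enumerate}
\item[(a)] $(a,T)\in\cE_{b-1}$ for every $T$ in the support.
\item[(b)] $T\setminus S$ is $\kappa_b$-spread.
\item[(c)] Let $T$ be in the support, and let $S$ be the seed set. If all of $A(a)$ ends up sharing and all of $T\setminus S$ is open, then all of $T$ ends up sharing.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with two estimates. Write $q_b(X)=\prod_{u\in X}q_b(u)$ and $N_b=(et_b/h)^h\ge8$. Since $t_b\ge h$,
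\begin{equation}\label{eq:count}
\sum_{|X|\le h}q_b(X)\;\le\;\sum_{i\le h}\frac{t_b^i}{i!}\;\le\;\Big(\frac{t_b}{h}\Big)^h\sum_{i\le h}\frac{h^i}{i!}\;\le\;N_b.
\end{equation}
Define $M_0=2$ and $M_b=3M_{b-1}+5\log N_b$. We have $\log N_b=h(\log(12e)+2\log j_0+4b)\le12hb\log j_0$. Unrolling the recurrence and using $\sum_{c\ge1}c3^{-c}=\frac34$ gives $M_b\le47\cdot3^bh\log j_0$. Hence, by~\eqref{eq:j0},
\begin{equation}\label{eq:budget}
\sum_{b\ge1}\frac{2M_b}{j_{b-1}}\;\le\;\frac{376\,h\log j_0}{j_0}\sum_{b\ge1}\Big(\frac34\Big)^b\;=\;\frac{1128\,h\log j_0}{j_0}\;<\;\frac h\mu\;\le\;s+1.
\end{equation}

For $b=0,1,\ldots,B$, we construct $\cE_b$ and a set $K_b\subseteq V$ such that
\begin{equation}\label{eq:inv}
\Pr[\cE_b]\ge2^{-M_b},\qquad\text{and}\qquad\ell_z(A(a)\cup K_b)>\alpha\quad\text{for all }a\in\cE_b,\ z\in K_b.
\end{equation}
Probabilities here refer to the random sets of Lemma~\ref{lem:blocks}. Initially, $\cE_0$ is the set of all $0$-prefixes, and $K_0=\emptyset$. Suppose that $\cE_{b-1}$ and $K_{b-1}$ are given, and let
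\[
\delta=\frac{\Pr[\cE_{b-1}]}{2N_b}\;\ge\;2^{-M_b}.
\]

\medskip\noindent\textbf{Fixing the seeds from Lemma~\ref{lem:delete}.}
Write each member of $\cE_{b-1}$ as $(a,T)$, where $T$ is the value of $T_b$. By~\eqref{eq:inv}, Lemma~\ref{lem:delete} applies to $A(a)$, $K_{b-1}$ and $T$. Fix a resulting set $Y(a,T)\subseteq T$; it has size at most $h$. Then,
\[
\Pr[\cE_{b-1}]=\sum_{|Y|\le h,\ q_b(Y)>0}q_b(Y)\cdot\Pr\big[(a,T)\in\cE_{b-1}\text{ and }Y(a,T)=Y\;\big|\;Y\subseteq T\big].
\]
By~\eqref{eq:count}, the conditional probability is at least $2\delta$ for some $Y=Y_b$. Set $K_b=K_{b-1}\cup Y_b$. Let $\nu$ be the law of $T_b$ conditioned on $Y_b\subseteq T_b$, and let
\[
\cF_a=\{T:(a,T)\in\cE_{b-1}\text{ and }Y(a,T)=Y_b\}.
\]
Because $a$ is independent of $T_b$, we have $\E_a[\nu(\cF_a)]\ge2\delta$. Call $a$ \emph{rich} if it has positive probability and $\nu(\cF_a)\ge\delta$. A random $a$ is rich with probability at least $\delta$.

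\medskip\noindent\textbf{Fixing the spare seeds.}
For a rich $a$, let $\nu_a$ be $\nu$ conditioned on $\cF_a$. Choose a set $Z(a)\subseteq V\setminus Y_b$ that is maximal under inclusion among those $Z$ with $\nu_a(Z\subseteq T)\ge\kappa_b^{-|Z|}$. The empty set qualifies, so $Z(a)$ exists. For $Z=Z(a)$,
\begin{equation}\label{eq:core}
q_b(Z)=\nu(Z\subseteq T)\;\ge\;\delta\,\kappa_b^{-|Z|}.
\end{equation}
By Lemma~\ref{lem:blocks}(a), this implies $2^{-|Z|j_{b-1}/2}\ge\delta\ge2^{-M_b}$, so
\begin{equation}\label{eq:size}
|Z(a)|\le2M_b/j_{b-1}.
\end{equation}
In particular, $|Z(a)|\le s\le h$ by~\eqref{eq:budget}.

We claim that $q_b(Z(a))\ge\delta^2$. This is trivial if $Z(a)$ is empty. Otherwise, $s\ge1$, and Lemma~\ref{lem:blocks}(a) gives $\kappa_b^{-|Z|}\ge\sqrt{q_b(Z)}$; the claim then follows from~\eqref{eq:core}. By~\eqref{eq:count}, $Z(a)$ therefore takes at most $N_b/\delta^2$ different values. Let $Z_b$ be the most likely one, and let $\cE_b$ be the set of rich $a$ with $Z(a)=Z_b$. Then,
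\[
\Pr[\cE_b]\;\ge\;\frac{\delta^3}{N_b}\;=\;\frac{\Pr[\cE_{b-1}]^3}{8N_b^4}\;\ge\;2^{-M_b}.
\]
For $a\in\cE_b$, the family $\cF_a$ is non-empty. So $a$ is a $b$-prefix, and the second part of~\eqref{eq:inv} follows from Lemma~\ref{lem:delete}(a). This completes the inductive step.

\medskip\noindent\textbf{The seed set.}
Let $S=K_B\cup Z_1\cup\cdots\cup Z_B$. By~\eqref{eq:inv} and~\eqref{eq:cons}, $|K_B|\le h$. By~\eqref{eq:size} and~\eqref{eq:budget}, $\sum_b|Z_b|\le s$.

For $a\in\cE_b$, draw $T$ from $\nu_a$ conditioned on $Z_b\subseteq T$. Property (a) holds because $T\in\cF_a$. If $X$ is non-empty and disjoint from $S\supseteq Y_b\cup Z_b$, then the maximality of $Z_b=Z(a)$ gives
\[
\nu_a(X\cup Z_b\subseteq T)\;<\;\kappa_b^{-|X|-|Z_b|}\;\le\;\kappa_b^{-|X|}\,\nu_a(Z_b\subseteq T).
\]
A set $X$ that meets $S$ is never contained in $T\setminus S$. This proves (b). Finally, $Y(a,T)=Y_b$ and $K_{b-1}\cup Y_b\subseteq S$, so (c) follows from Lemma~\ref{lem:delete}(b).
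\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Seed the set $S$ of Lemma~\ref{lem:seeds}. It does not depend on the tradeoff factors, which we now generate as follows. Draw independent sets $O_0,\ldots,O_B$, where $O_b$ is a $\theta2^{-b-1}$-random subset of $V$. Their union contains each peer with probability less than $\theta$. Add one more independent random subset, so that the union $O$ is exactly $\theta$-random. Then, draw $\gamma\lambda_u$ uniformly from $(\alpha,\gamma]$ for $u\in O$, and from $[0,\alpha]$ otherwise. The $\lambda_u$ have the correct joint distribution, and~\eqref{eq:closed} also holds given all of the $O_b$.

We build a prefix step by step, starting from the empty tuple in $\cE_B$. Suppose that we have reached $a\in\cE_b$ with $b\ge1$, that $a$ is determined by the sets $O_c$ with $c>b$, and that all of $A(a)$ ends up sharing. We look for a set $T$ in the support given by Lemma~\ref{lem:seeds} with $T\setminus S\subseteq O_b$. If there is one, we take the first in some fixed order and move to $(a,T)\in\cE_{b-1}$. By Lemma~\ref{lem:seeds}(c), all of $T$ ends up sharing. If there is none, we stop at index $b$.

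To bound the probability of stopping, let $x=\theta2^{-b-1}/(2j_b)$. Since $2^b\le j_b$ and $\log L_b\le10j_b\log(2h)$,
\[
x\;\ge\;\frac{\theta}{4j_b^2}\;\ge\;\frac{C_0\log L_b}{\kappa_b}.
\]
The set $O_b$ is independent of $a$, and can be coupled to contain $2j_b$ independent $x$-random subsets. The random set $T\setminus S$ is $\kappa_b$-spread and has size at most $L_b$. By Theorem~\ref{thm:spread}, we thus stop at index $b\ge1$ with probability at most $2^{-2j_b}$.

Let $a$ be the last prefix reached, and let $H$ be the set of peers that are heavy for $A(a)$. If $a\in\cE_b$, then $|H|\le2^{j_b+1}U$, because $a$ extends to a good tuple. Therefore,
\[
\E|H|\;\le\;2^{j_0+1}U+\sum_{b\ge1}2^{-2j_b}\,2^{j_b+1}U\;\le\;(2^{j_0+1}+2)\,U.
\]

It remains to count the free riders in $X=V\setminus H$. Every open peer of $X$ ends up sharing. The set $X$ is independent of $O_0$, so given $X$, the set $R=O_0\cap X$ is a $\theta/2$-random subset of $X$, all of which ends up sharing. A closed peer $u\in X$ lies outside $R$, and is a free rider only if $\gamma\lambda_u\le\ell_u(R)$. By~\eqref{eq:closed} and Lemma~\ref{lem:sampling}(a), the expected number of such peers is at most $2(h+1)/\theta\le U$.

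The total is at most $2^{j_0+2}U$, and $2^{j_0}=(2\mu)^{O(\mu)}$.
\end{proof}

\subsection{Tightness of the Threshold}\label{sec:lower}

The lower bounds all come from the \emph{uniform instance}, in which every $d_v$, $c_u$ and $p_{v,u}$ equals $1$. There, $\ell_u(S)=1/|S\cup\{u\}|$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the uniform instance with $n>k$ peers. By monotonicity, we may assume that exactly $k$ seeds are used. Every other peer initially faces the load $\frac1{k+1}$. If $\gamma\le\frac1{k+1}$, none of them joins, which proves (a).

Now let $\gamma>\frac1{k+1}$. Loads never drop below $1/n$, so for $n\ge1/\gamma$, each non-seed is a free rider with probability at least $1/(n\gamma)$. Letting $n\to\infty$ gives $F\ge1/\gamma$. If $\eta>\frac12$, this also gives $F\ge1/(8\eta)$. If $\eta\le\frac12$, take $n=k+\lfloor1/\eta\rfloor$. Nobody joins in the first round with probability $(1-\eta)^{\lfloor1/\eta\rfloor}\ge\frac14$. In that case, there are $\lfloor1/\eta\rfloor\ge1/(2\eta)$ free riders.

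For the upper bound, assume first that $k\le2/\gamma$. We apply Proposition~\ref{prop:many} with
\[
s=\lfloor\eta(k+1)/2\rfloor,\qquad h=k-s,\qquad\mu=2m.
\]
Since $\gamma\le1$, we have $\eta\le\frac k{k+1}$, so $s\le k/2\le h$. From $h+1\ge(k+1)(1-\eta/2)$, we get
\[
\theta\;\ge\;1-\frac{1-\eta}{1-\eta/2}\;\ge\;\frac\eta2.
\]
Furthermore, $h/(s+1)\le\min\{k,2/\eta\}\le\mu$. If $s\ge1$, then $1/\eta\le(k+1)/2\le k$, so $m=1/\eta$ and $1/\theta\le\mu$. The proposition therefore applies, and gives the claimed bound because $h\le2/\gamma$.

If $k>2/\gamma$, use only $k'=\lceil2/\gamma\rceil-1$ seeds. Then $1\le k'\le2/\gamma$, and the corresponding parameters satisfy $\eta'\ge\frac12$ and $m'\le2$. The previous case gives $F(k,\gamma)\le F(k',\gamma)=O(\log^2(2/\gamma)/\gamma)$. This is within the claimed bound for large enough $C$, since $m\ge1$ and $\eta\le1$.
\end{proof}

\section{Conclusions}

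In the demand model, $k$ seeds allow the administrator to lower all payments to just above $C_u/(k+1)$ while losing only a bounded number of peers in expectation, and in the worst case no further. The upper bounds use only~\eqref{eq:mono} and~\eqref{eq:cons}, so they apply equally to any other rule for splitting demand with these two properties.

Two questions remain open. First, our bounds are not tight when $k$ grows. We know of no instance with more than $O(1/\gamma+1/\eta)$ expected free riders under the best seeds, and it would be interesting to decide whether this is the true order of $F$. Second, the proof for several seeds is not an efficient algorithm. For fixed $k$, one can compare all seed sets by simulation. Can good seeds be found in polynomial time when $k$ is part of the input and $\gamma=(1+\epsilon)/(k+1)$?

\appendix

\section{Hardness of Approximation under Lower Payments}

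Given an instance and a budget $k$, the \textsc{Best Seed} problem asks for the largest expected number of sharing peers achievable with at most $k$ seeds. If $\gamma=c/(k+1)\le1$ for a fixed $c>1$, then Theorem~\ref{thm:main} shows that the answer is always $n-O(k\log^2 2k)$. For $c<1$, the answer is hard even to estimate.

\begin{proposition}\label{prop:hard}
Fix a rational $c\in(0,1)$ and $\epsilon\in(0,1)$. With $\gamma=c/(k+1)$, it is NP-hard to approximate \textsc{Best Seed} within $n^{1-\epsilon}$, even when all peers have the same unit cost and the same payment.
\end{proposition}

\begin{proof}
We reduce from \textsc{Set Cover}, with $M$ elements, $N$ sets and budget $k$. We may assume that every element lies in some set, and that $M\ge k+1$. Adding a new element together with its own singleton set, and increasing $k$ by one, preserves the answer. After $O(M)$ such additions,
\[
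c\;\le\;\pi:=\frac{cM}{k+1}\;\le\;\frac{1+c}2.
\]

Create one \emph{set peer} for each set, and $\Lambda=(4(N+M+k))^{\lceil1/\epsilon\rceil+1}$ \emph{bulk peers}. All unit costs are $1$. Each element $i$ is represented by one unit of demand at its own bulk peer $v_i$, and there is no other demand. Thus, $D=M$, and every payment equals $\pi$. Let $\Gamma=\lceil\max\{2k/(1-c),\,2M/c\}\rceil$. Set $p_{v_i,u}=\Gamma$ if $u$ is a set containing $i$, and $p_{v_i,u}=1$ if $u$ is a bulk peer. All other qualities are $0$.

If there is a cover of size at most $k$, seed it. Each bulk peer then has cost at most $M/\Gamma\le\pi/2$, and joins with probability at least $\frac12$. At least $\Lambda/2\ge n/4$ peers share in expectation.

Conversely, suppose that there is no such cover. Consider a seed set with $j$ bulk peers and at most $k-j$ set peers. Call an element \emph{uncovered} if it lies in no seeded set. There are at least $j+1$ uncovered elements, since otherwise $j$ more sets would complete a cover.

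We claim that no bulk peer, and no set peer containing an uncovered element, ever joins. Until the first one does, the only sharing peers that can serve an uncovered element are the $j$ bulk seeds. A further bulk peer would therefore have cost at least $(j+1)\cdot\frac1{j+1}=1>\pi$. A set peer containing an uncovered element would have cost at least $\frac{\Gamma}{\Gamma+j}\ge1-\frac k\Gamma\ge\pi$. Neither joins, for any value of its tradeoff factor. Hence, at most $N+k$ peers share.

The ratio between the two cases is at least $n/(4(N+k))>n^{1-\epsilon}$.
\end{proof}

\begin{remark}
The same proof works if every $\lambda_u$ is fixed at $1$, and so also yields the hardness statement for known tradeoff factors in the appendix of~\cite{SSK}. The reduction given there does not account for seeds in its bulk layer, and one such seed activates that entire layer. Counting $j+1$ uncovered elements handles this case.
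\end{remark}

Finally, we show that payments based on local demand do not admit guarantees like ours.

\begin{proposition}
Suppose that each peer $u$ is offered $\pi_u=c_u\sum_{v:\,p_{v,u}>0}d_v$. Then, it is NP-hard to approximate \textsc{Best Seed} within any constant factor greater than $1-1/e$.
\end{proposition}

\begin{proof}
By Feige's theorem~\cite{Feige}, for every $\epsilon>0$, given $N$ sets on $M$ elements and a budget $k$, it is NP-hard to distinguish the case in which $k$ sets cover all elements from the case in which any $k$ sets cover at most $(1-1/e+\epsilon)M$ elements.

Create one peer for each set, and $L=\lceil(k+1)/\epsilon\rceil$ \emph{clients} for each element, so that $n=N+ML$. All unit costs are $1$. A client $v$ has demand $1$, with $p_{v,v}=1$ and $p_{v,u}=L$ for each set $u$ containing its element. A set peer $u$ has demand $\Delta=nNML$, with $p_{u,u}=1$. All other qualities are $0$.

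A set peer always has cost at least $\Delta$, and is paid at most $\Delta+ML$. So the probability that any unseeded set peer ever joins is at most $NML/\Delta=1/n$. A client is paid $1$. Its cost is $1$ if no set containing its element shares, and below $1/L$ otherwise. The optimum is therefore at least $(1-\epsilon)ML$ in the first case, and at most $(1-1/e+\epsilon)ML+k+1\le(1-1/e+2\epsilon)ML$ in the second.
\end{proof}

\end{document}
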